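# THE INTERSECTION THEOREM FOR GENERALIZED POLYMATROIDS BY ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Frank's theorem that the defining systems of two generalized polymatroids, given on intersecting families, together form a totally dual integral system. An optimal dual solution splits the objective vector into two parts, and we round one part down and the other up. The only result used without proof is linear programming duality.

## 1. INTRODUCTION

Let $A$ be an integral matrix. The system $Ax\le d$ is *totally dual integral* (TDI) if, for every integral $c$ for which $\min\{yd:\ y\ge 0,\ yA=c\}$ has an optimal solution, it has an integral one. By a theorem of Hoffman [9] and Edmonds and Giles [2], a TDI system with integral $d$ defines a polyhedron with an integer point in each nonempty face.

Edmonds [1] showed that the system describing the intersection of two polymatroids is TDI. McDiarmid [10] added bounds on the components and on their sum. Frank [5] introduced generalized polymatroids, or g-polymatroids, and obtained both results from the following one, stated in full in Section 3.

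**Intersection Theorem** ([5]). *The union of the defining systems of two g-polymatroids on the same ground set is TDI.*

The standard proof, which [5] adapts from Giles [8], has three steps. An extremal dual optimum is shown, by uncrossing, to be supported on two laminar families. The incidence matrix of two laminar families is shown to be totally unimodular. Then the integrality theorem for totally unimodular matrices is applied. See [12] for a general form of this method, and [6, Section 14.4] and [13, Chapter 49] for textbook accounts of the subject. A second approach, used by Frank for matroid intersection [3] and submodular flows [4], maintains an integral weight splitting or potential throughout an augmenting path algorithm.

The aim of this note is a proof that needs none of the three steps and no algorithm. We start from an arbitrary dual optimum and treat each g-polymatroid on its own. The two are linked only by the observation that

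$$c=w_1+w_2 \text{ and } c \text{ integral}\quad\Longrightarrow\quad c=\lfloor w_1\rfloor+\lceil w_2\rceil . \tag{1}$$

It then remains to write each rounded vector as a sum of tight rows, and this comes down to the distributive law for sets.

The ingredients have precedents. Weight splitting is from [3], and the passage to a crossing family by adding one element is from [5]. The closest earlier argument is in [4], where a dual solution is recovered from the level sets of an integral potential. The description of such sets as disjoint unions of intersections goes back to [4] and to Fujishige [7]. Rounding in opposite directions is familiar from the theory of L-convex sets and their Minkowski sums; see Murota [11]. The contribution here is to combine these ideas into a direct proof for the given system, without first passing to a fully submodular function. I know of no earlier proof of the theorem in this form.

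## 2. PRELIMINARIES

Two subsets $X,Y$ of a finite ground set are *intersecting* if they meet and neither contains the other. They are *crossing* if, moreover, their union is not the ground set. An *intersecting family* is a family of nonempty sets that contains $X\cap Y$ and $X\cup Y$ along with any intersecting pair $X,Y$. A *crossing family* is a family of nonempty proper subsets with the same property for crossing pairs.

A function $b$ is *submodular* on $X,Y$ if $b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)$, and *supermodular* if the reverse inequality holds. We write $\chi_X$ for the indicator function of $X$, and $x(X)=\sum_{s\in X}x(s)$. Vectors are rounded componentwise.

Fix a finite set $S$, take a new element $r$, and put $V=S\cup\{r\}$. For $X\subseteq V$ define $a_X\in\mathbf Z^S$ by

$$a_X(s)=\chi_X(s)-\chi_X(r)\qquad(s\in S).$$

Thus $a_X=\chi_X$ when $X\subseteq S$. For all $X,Y\subseteq V$ we have

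$$a_\emptyset=a_V=0,\qquad a_{V-X}=-a_X,\qquad a_X+a_Y=a_{X\cap Y}+a_{X\cup Y}. \tag{2}$$

In particular, $a$ is additive on disjoint unions.

## 3. THE INTERSECTION THEOREM

**Definition** ([5]). Let $\mathcal B,\mathcal P$ be intersecting families on $S$. Let $b:\mathcal B\to\mathbf Z$ be submodular and $p:\mathcal P\to\mathbf Z$ supermodular on intersecting pairs. Suppose that, whenever $B\in\mathcal B$ and $P\in\mathcal P$ have both differences nonempty,

$$B-P\in\mathcal B,\qquad P-B\in\mathcal P,\qquad b(B)-p(P)\ge b(B-P)-p(P-B). \tag{3}$$

A *g-polymatroid* is the set of solutions $x\in\mathbf R^S$ of such a system

$$x(B)\le b(B)\quad(B\in\mathcal B),\qquad x(P)\ge p(P)\quad(P\in\mathcal P).$$

Put $\mathcal F=\mathcal B\cup\{V-P:\ P\in\mathcal P\}$, and set $d(B)=b(B)$ and $d(V-P)=-p(P)$. Inequality by inequality, the system now reads

$$a_Xx\le d(X)\qquad(X\in\mathcal F). \tag{4}$$

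A set $X\in\mathcal F$ is *tight* at a solution $x$ if $a_Xx=d(X)$.

**Proposition 1.** *The sets tight at a solution $x$ of (4) form a crossing family on $V$.*

**Proof.** Neither $\emptyset$ nor $V$ is in $\mathcal F$. If $X,Y\in\mathcal F$ cross, then $X\cap Y$ and $X\cup Y$ are in $\mathcal F$, and $d$ is submodular on $X,Y$. Indeed, when $r$ is in neither set, this is the assumption on $b$. When $r$ is in both, it is the assumption on $p$ for the intersecting pair $V-X,\ V-Y$. When $X=B$ and $Y=V-P$, it is (3), since $X\cap Y=B-P$ and $V-(X\cup Y)=P-B$.

If $X$ and $Y$ are also tight, then (2) gives

$$d(X)+d(Y)=a_{X\cap Y}x+a_{X\cup Y}x\le d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y).$$

Hence $X\cap Y$ and $X\cup Y$ are tight. ∎

**Proposition 2.** *Let $\mathcal T$ be a crossing family on $V$, and let $w=\sum_{X\in\mathcal T}y(X)a_X$ with real $y\ge0$. Then $\lfloor w\rfloor$ and $\lceil w\rceil$ are nonnegative integer combinations of the vectors $a_X$, $X\in\mathcal T$.*

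**Proof.** Add $\emptyset$ and $V$ to $\mathcal T$, which is harmless as their vectors are zero. Now for all $X,Y\in\mathcal T$,

$$X\cap Y\ne\emptyset\ \Rightarrow\ X\cup Y\in\mathcal T,\qquad X\cup Y\ne V\ \Rightarrow\ X\cap Y\in\mathcal T. \tag{5}$$

Call an intersection of one or more members of $\mathcal T$ a *cell*. Let $z$ be $\lfloor w\rfloor$ or $\lceil w\rceil$, put $w(r)=z(r)=0$, and let $U_k=\{v\in V:\ z(v)\ge k\}$ for $k\in\mathbf Z$.

(a) *We have $z=\sum_k a_{U_k}$.* Indeed, $a_{U_k}(s)$ is $1$ if $0<k\le z(s)$, is $-1$ if $z(s)<k\le0$, and is $0$ otherwise. In particular, only finitely many terms are nonzero.

(b) *Each $U_k$ is a disjoint union of cells.* Let $u\in U_k$, and let $C$ be the intersection of all members of $\mathcal T$ containing $u$. For $v\in C$,

$$w(v)-w(u)=\sum_X y(X)\bigl(\chi_X(v)-\chi_X(u)\bigr)\ge0,$$

so $z(v)\ge z(u)\ge k$. Thus $u\in C\subseteq U_k$, and the maximal cells contained in $U_k$ cover $U_k$. If two cells $\bigcap_iX_i$ and $\bigcap_jY_j$ meet, then every $X_i$ meets every $Y_j$. By (5), the union of the two cells, which equals $\bigcap_{i,j}(X_i\cup Y_j)$, is then a cell. So the maximal cells in $U_k$ are disjoint.

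(c) *For each cell $C$, the vector $a_C$ is a sum of vectors $a_X$ with $X\in\mathcal T$.* Write $C=X_1\cap\dots\cap X_m$ with $X_i\in\mathcal T$ and $m$ least. By (5), $X_i\cup X_j=V$ for $i\ne j$. So $V-C$ is the disjoint union of the sets $V-X_i$, and (2) gives $a_C=a_{X_1}+\dots+a_{X_m}$.

Since $a$ is additive on disjoint unions, (a), (b) and (c) express $z$ as required. ∎

**Theorem.** *Let $(\mathcal B_i,b_i,\mathcal P_i,p_i)$, $i=1,2$, define two g-polymatroids on $S$. Then the system*

$$x(B)\le b_i(B)\quad(B\in\mathcal B_i),\qquad x(P)\ge p_i(P)\quad(P\in\mathcal P_i)\qquad(i=1,2)$$

*is totally dual integral.*

**Proof.** Write the two systems in the form (4), with data $(\mathcal F_i,d_i)$. The dual of maximizing $cx$ is

$$\min\Bigl\{\sum_{i=1,2}\sum_{X\in\mathcal F_i}y_i(X)d_i(X):\quad y_1,y_2\ge0,\quad \sum_{i=1,2}\sum_{X\in\mathcal F_i}y_i(X)a_X=c\Bigr\}.$$

Let $c$ be integral and let $(y_1,y_2)$ be an optimal solution. By duality there is an optimal primal solution $x$. Let $\mathcal T_i$ consist of the members of $\mathcal F_i$ tight at $x$. By complementary slackness, a feasible dual solution is optimal exactly when its two parts are supported on $\mathcal T_1$ and $\mathcal T_2$, respectively. Hence

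$$c=w_1+w_2,\qquad\text{where } w_i=\sum_{X\in\mathcal T_i}y_i(X)a_X .$$

By Propositions 1 and 2 there are nonnegative integers $y_i'(X)$ with

$$\lfloor w_1\rfloor=\sum_{X\in\mathcal T_1}y_1'(X)a_X,\qquad \lceil w_2\rceil=\sum_{X\in\mathcal T_2}y_2'(X)a_X .$$

Put $y_i'=0$ outside $\mathcal T_i$. Then $(y_1',y_2')$ is feasible by (1), and it is optimal because it uses only tight sets. ∎

**Remark.** The integrality of $b_i$ and $p_i$ was not used, so the theorem holds for real-valued functions too.

McDiarmid's bounds $f\le x\le g$ and $\alpha\le x(S)\le\beta$ can be added to the first system at no cost. Their rows are the vectors $a_X$ for which $X$ or $V-X$ is a singleton. Such a set crosses no other set, so $\mathcal T_1$ remains a crossing family when the sets of the tight bounds are added to it. The same proof therefore shows that the enlarged system is TDI.
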